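# Instrumental variable regression with noisy factors: Sharp limits under unknown dependence

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately a linear instrumental variable model can be estimated from noisy measurements of low rank covariates and instruments. The noise may be correlated, in an unknown way, across observations, across series, and between the two blocks. For any configuration of factor strengths above the noise level, any alignment of the factors, and any linear causal effect, one matrix formula gives the optimal error up to constants. A reweighted canonical correlation regression attains it. No uniformly valid confidence interval is of shorter order, even when the noise is in fact white. We deduce the minimax rate for the coefficient vector, the alignment threshold for consistency, and necessary and sufficient growth conditions for root-$n$ inference.

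## 1 Introduction and related work

Economists who observe many covariates and many instruments often reduce each block to a few principal components and then run two stage least squares (2SLS). The measurement errors in such data are rarely independent. Series drawn from one survey share errors, revisions persist over time, and the same source may feed both blocks.

Meza and Singh (2025) ask how to estimate this model optimally when the covariate factors and instrument factors are misaligned. Their upper bound depends on the noise only through its operator norm. With balanced spectra, its squared bias is of order $\mathtt{NSR}/\rho^2$, where $\mathtt{NSR}$ is the noise to signal ratio and $\rho$ is the smallest canonical correlation between the factor spaces. Their lower bound takes the noise to be independent, and they match it only to the variance term, for balanced spectra. Where bias dominates, three questions remain. Can the bias be avoided? How should the components be weighted? Which effects can be learned? We answer all three, up to constants that depend only on the number of factors.

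Our main assumption is that the noise is the sum of a centered Gaussian part, with unknown but bounded covariance, and an arbitrary part of bounded operator norm. The first part alone gives an approximate factor model. The second gives the agnostic setting of Meza and Singh.

The first contribution is an estimator with an explicit error bound at every design. The bound is the parallel sum of two matrices, one built from the covariates and one from the instruments. It requires neither balanced spectra nor relevant instruments. The optimal weights increase with the strength of an instrument factor, and unweighted 2SLS on principal components can be worse by a factor of $\sqrt n$.

The second contribution is a matching lower bound at every design. Starting from white noise, we construct a model with dependent noise that generates nearly the same data but has a different causal effect. No bias correction can therefore improve the order of the error. The construction also yields the minimax rate for the coefficient vector. The bias $\mathtt{NSR}/\rho^2$ is unavoidable for arbitrary noise, whereas for centered Gaussian noise it falls to at most $\mathtt{NSR}^2/\rho^2$.

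These results complement the literature on estimated factors as regressors and instruments (Bai and Ng, 2006, 2010; Kapetanios and Marcellino, 2010). That literature gives sufficient conditions for ignoring factor estimation error, extends them to weak factors (Bai and Ng, 2023; Fan et al., 2024), and corrects the bias under further structure (Gonçalves and Perron, 2014). The minimax results we know for related models assume noise that is independent across observations, and do not treat misaligned instrument factors (Zhu, 2019; Agarwal et al., 2020; Bing et al., 2022; Dang et al., 2026). Our lower bound builds on a classical observation: in a finite cross section, an approximate factor structure does not pin down the split between signal and noise (Chamberlain and Rothschild, 1983).

We also draw on optimal recovery and bias-aware inference (Donoho, 1994; Low, 1997; Armstrong and Kolesár, 2021). Those methods take a convex set of possible biases as given, and we borrow their way of trading one source of error against another. Here the parameter space is not convex, and the work lies in finding the set of biases. Spectral weighting of clean instruments goes back to Carrasco (2012). Splitting singular vector error into a bias and a concentrated fluctuation follows Koltchinskii and Xia (2016), who treat independent entries. We replace independence by a reflection argument.

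Section 2 states the model, and Section 3 defines the estimator. Sections 4 and 5 give the upper and lower bounds. Section 6 discusses limitations. Proofs are in the appendix.

## 2 Noisy covariates and instruments with dependent errors

We write $\|\cdot\|$ for the Euclidean and operator norms, $\sigma_j(A)$ for singular values, and $\mathrm{proj}_A$ for the projection onto $\mathrm{Col}(A)$. For positive definite $K$, let $\|x\|_K^2=x^\top K^{-1}x$. The constants $c,C$, and those hidden in $\lesssim$ and $\asymp$, depend only on the number $\ell$ of instrument factors. Between matrices, $\asymp$ refers to the positive semidefinite order. Throughout, $\min(n,p,q)$ exceeds a large constant of this kind.

### 2.1 Instrumental variable model

The economist observes $Y\in\mathbb R^n$, $Z_X\in\mathbb R^{n\times p}$ and $Z_W\in\mathbb R^{n\times q}$, where
$$Y=X\beta+\varepsilon,\qquad Z_X=X+H_X,\qquad Z_W=W+H_W.$$
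We condition on the signal $(X,W,\beta,\varepsilon)$. A *model* is a signal together with a law for the noise.

**Assumption 1** (Valid factors). $\mathrm{rank}(X)=k\ge1$ and $\mathrm{rank}(W)=\ell\ge k$. Moreover,
$$\beta\in\mathrm{Row}(X),\qquad\|\beta\|\le B,\qquad\|\varepsilon\|\le\bar\sigma\sqrt n,\qquad\|\mathrm{proj}_W\varepsilon\|\le\bar\sigma.$$

Suppose the disturbances are centered and uncorrelated given $W$, with variances at most $\sigma_\varepsilon^2$. By Markov's inequality, the last two conditions then hold with probability at least $1-\alpha$ for $\bar\sigma^2=2\ell\sigma_\varepsilon^2/\alpha$. The relation between $\varepsilon$ and $X$ is unrestricted.

We study the coefficient $\beta$ and the linear effects $\theta_\omega=\omega^\top X\beta$, for known $\omega\in\mathbb R^n$. For example, if $\omega$ contrasts two group averages, then $\theta_\omega$ is the part of the outcome gap caused by the covariates.

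### 2.2 Main assumption: Weak but unknown dependence

**Assumption 2** (Dependent noise). $H_X=G_X+D_X$ and $H_W=G_W+D_W$. The entries of $(G_X,G_W)$ form a centered Gaussian vector with covariance $\Psi\preceq I$. The matrices $D_X$ and $D_W$ are arbitrary, subject to $\|D_X\|\le\eta_X$ and $\|D_W\|\le\eta_W$.

The bound $I$ is a choice of units. The covariance $\Psi$ is unknown and may depend on the signal. The matrices $D_X,D_W$ represent systematic errors, and $\eta_X=\eta_W=0$ is allowed. The noise matrices have operator norms of order at most
$$\nu_X=\sqrt n+\sqrt p+\eta_X,\qquad\nu_W=\sqrt n+\sqrt q+\eta_W.$$

**Assumption 3** (Signal above the noise). $\sigma_k(X)\ge100\nu_X$, $\ \sigma_\ell(W)\ge100\nu_W$, and $B\nu_X\le\bar\sigma\sqrt n$.

The first two conditions correspond to Assumption 5 of Meza and Singh. The third says that measurement error contributes no more to the residual than the disturbance may.

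Let $\mathcal P$ be the class of models satisfying Assumptions 1–3. The numbers $k,\ell,B,\bar\sigma,\eta_X,\eta_W$ are known. The class places no condition on alignment.

## 3 Reweighted canonical correlation regression

### 3.1 Key quantities

Write $s_j=\sigma_j(X)$ and $t_j=\sigma_j(W)$, and let $u_1,\dots,u_\ell$ be the left singular vectors of $W$. Define
$$\zeta=B\Big(1+\frac p{s_k}+\eta_X\Big),\qquad d(t)=\bar\sigma+\frac{\sqrt n\,(B\sqrt n+\zeta)}t+\bar\sigma\sqrt n\Big(\frac q{t^2}+\frac{\eta_W}t\Big).$$

The number $\zeta$ measures how far noise can displace $X\beta$ in a fixed direction. The number $d(t)$ measures how far it can violate the moment condition of an instrument factor of strength $t$. The term $Bn/t$ comes from correlation between the blocks. The terms in $p$ and $q$ come from correlation across observations.

Collect these tolerances in two matrices:
$$K_X=B^2XX^\top+\zeta^2I,\qquad K_W=\sum_{j=1}^\ell d(t_j)^2u_ju_j^\top+\bar\sigma^2n\,(I-\mathrm{proj}_W).$$
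Our benchmark is their parallel sum,
$$R(\omega)^2=\omega^\top\big(K_X^{-1}+K_W^{-1}\big)^{-1}\omega.$$
Equivalently,
$$R(\omega)=\max\big\{\omega^\top m:\ \|m\|_{K_X}^2+\|m\|_{K_W}^2\le1\big\}.\tag{1}$$
Intuitively, $m$ is a change in $X\beta$ that the covariates permit and the instruments cannot rule out.

### 3.2 The estimator

Let $\widehat X$ and $\widehat W$ be the rank $k$ and rank $\ell$ truncated singular value decompositions of $Z_X$ and $Z_W$. A hat on any quantity from Section 3.1 means that it is computed from $(\widehat X,\widehat W)$.

**Definition 1** (Reweighted canonical correlation regression). The estimator is $\widehat\theta_\omega=\omega^\top\widehat m$, where
$$\widehat m=\widehat K_X(\widehat K_X+\widehat K_W)^{-1}Y.$$

To see the link with 2SLS, write $\widehat m=\widehat X\widehat b+\widehat\zeta^2(\widehat K_X+\widehat K_W)^{-1}Y$, where $\widehat b$ minimizes
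$$\sum_{j=1}^\ell\frac{\{\widehat u_j^\top(Y-\widehat Xb)\}^2}{\widehat d(\widehat t_j)^2+\widehat\zeta^2}+\frac{\|(I-\mathrm{proj}_{\widehat W})(Y-\widehat Xb)\|^2}{\bar\sigma^2n+\widehat\zeta^2}+\frac{\|b\|^2}{B^2}.$$
The first term is 2SLS with diagonal weights on the instrument components. The other two take over in directions where the instruments are uninformative. Unlike the weights of Meza and Singh, these are applied to the outcome as well as to the covariates.

## 4 Upper bound on estimation error

### 4.1 First main result

**Theorem 1** (Upper bound at every design). *For each $\alpha\in(0,1)$ there is a constant $C_\alpha$, depending only on $\alpha$ and $\ell$, with the following property. For every model in $\mathcal P$ and every $\omega$, with probability at least $1-\alpha-2e^{-n/2}$,*
$$|\widehat\theta_\omega-\theta_\omega|\le C_\alpha\widehat R(\omega),\qquad C_\alpha^{-1}R(\omega)\le\widehat R(\omega)\le C_\alpha R(\omega).$$

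Thus $\widehat\theta_\omega\pm C_\alpha\widehat R(\omega)$ is a confidence interval that is valid uniformly over $\mathcal P$, including under weak or irrelevant instruments. Its length adapts to the unknown strengths and alignment of the factors.

### 4.2 Practical guidance

The weights are roughly equal among components for which $d(t_j)\lesssim\bar\sigma+\zeta$. Weaker components should be discounted, even when they are easy to detect. The gain can be large.

**Example 1** (Equal weights can fail). Let $k=1$ and $\ell=2$, and take orthonormal vectors $u_1,u_2,w,w'$. Let $\omega=(u_1+u_2)/2+w'/\sqrt2$ span $\mathrm{Col}(X)$, with $s_1\ge p$, $\beta=0$ and $\varepsilon=\bar\sigma\sqrt n\,w$. Set $H_X=0$ and $H_W=\eta_Wwv_2^\top$, where $v_2$ is the second right singular vector of $W$. Take $\eta_X=0$, $\eta_W=\sqrt n+\sqrt q$ and $t_2=100\nu_W$.

Then $\mathrm{Col}(\widehat W)$ is spanned by $u_1$ and $t_2u_2+\eta_Ww$. Unweighted 2SLS on principal components estimates $\theta_\omega=0$ by
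$$\frac{\omega^\top\mathrm{proj}_{\widehat W}Y}{\omega^\top\mathrm{proj}_{\widehat W}\,\omega}\asymp\bar\sigma\sqrt n.$$
By contrast, (1) gives $R(\omega)\lesssim\zeta+d(t_1)\lesssim\bar\sigma$ when $t_1$ is large.

## 5 Lower bound on estimation error

### 5.1 Second main result

Fix a reference design $(X_0,W_0)$ with benchmark $R_0(\omega)$. Call a model in $\mathcal P$ a *white noise copy* of this design if:

- it has the same column spaces;
- $K_X\asymp K_{X_0}$ and $K_W\asymp K_{W_0}$;
- the entries of $(H_X,H_W)$ are independent $N(0,1/2)$.

Let $\mathcal N$ be the set of models in $\mathcal P$ such that:

- the singular values are within a factor of two of those of the reference;
- the projections $\mathrm{proj}_X$ and $\mathrm{proj}_W$ are within $1/10$ of those of the reference;
- $R(\omega)\le CR_0(\omega)$, for a sufficiently large constant $C$.

**Theorem 2** (Lower bound at every design). *Let $(X_0,W_0)$ have ranks $(k,\ell)$ and satisfy Assumption 3 with $200$ in place of $100$. Fix any $\omega$.*

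*(a) Suppose an interval covers $\theta_\omega$ with probability at least $0.9$ throughout $\mathcal P$. Then at some white noise copy of $(X_0,W_0)$, its length is at least $cR_0(\omega)$ with probability at least $3/4$.*

*(b) Every estimator $\widetilde\theta$ satisfies $\ \sup_{\mathcal N}\mathbb P\{|\widetilde\theta-\theta_\omega|\ge cR_0(\omega)\}\ge1/4$.*

By Theorem 1, a single procedure attains both bounds, for all designs and all effects. Part (a) also shows that checking the residuals for dependence cannot justify intervals of shorter order.

### 5.2 The minimax rate for the coefficient

Let $\mathcal P(s,t,\rho)$ consist of the models in $\mathcal P$ with $s_k\ge s$ and $t_\ell\ge t$ in which all $k$ canonical correlations between $\mathrm{Col}(X)$ and $\mathrm{Col}(W)$ are at least $\rho$. Define
$$\kappa=\frac{\bar\sigma\sqrt n}{Bs},\qquad\delta=\frac\kappa{\sqrt n}+\frac n{st}+\frac p{s^2}+\frac{\kappa q}{t^2}+\frac{\eta_X}s+\frac{\kappa\eta_W}t.$$

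**Theorem 3** (Minimax rate). *Suppose $s\ge100\nu_X$, $t\ge100\nu_W$, $\kappa\ge1$ and $0<\rho\le1/4$. Then*
$$\inf_{\widetilde\beta}\sup_{\mathcal P(s,t,\rho)}\big(\mathbb E\|\widetilde\beta-\beta\|^2\big)^{1/2}\asymp B\min\left\{1,\ \frac\delta\rho+\frac{\sqrt p}s+\min\Big(\frac n{s^2},\frac{\sqrt p}{\rho s}\Big)\right\}.$$
*The rate is attained by the following estimators, after projection onto the ball of radius $B$.*

- *If $\rho n\le s\sqrt p$, use $\widehat\beta=(\mathrm{proj}_{\widehat W}\widehat X)^\dagger Y$.*
- *Otherwise, project $\widehat\beta$ onto the span of the leading $k$ right singular vectors of $\mathrm{proj}_{\widehat W}Z_X$.*

The first estimator is the PCA-2SLS of Meza and Singh. The second uses the instruments to learn the covariate loadings. Equal weights suffice here because the least favorable designs have instrument factors of equal strength.

**Remark 1** (Two orders of bias). Take $\kappa\asymp1$, and put $\mathtt{NSR}=(n+p)/s^2+(n+q)/t^2$. If $\eta_X\asymp\sqrt n+\sqrt p$ and $\eta_W\asymp\sqrt n+\sqrt q$, then $\delta^2\asymp n^{-1}+\mathtt{NSR}$. The bias term of Meza and Singh is then unimprovable. If $\eta_X=\eta_W=0$, then $\delta^2\lesssim n^{-1}+\mathtt{NSR}^2$.

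### 5.3 Weak factors and weak alignment

**Corollary 1** (Thresholds). *Let $n,p,q\to\infty$ under the conditions of Theorem 3, with $\bar\sigma=\kappa=1$ and $\eta_X=\eta_W=0$. Let $s^2=np^{a_X}$ and $t^2=nq^{a_W}$, for fixed $a_X,a_W\in(0,1]$. Then*
$$\delta=\frac1{\sqrt n}+\frac1{\sqrt{p^{a_X}q^{a_W}}}+\frac{p^{1-a_X}+q^{1-a_W}}n.$$

*(a) The minimax error for $\beta$ is $o(B)$ if and only if $\rho/\delta\to\infty$.*

*(b) Consider a design with all $s_j=2s$, all $t_j=2t$, and all canonical correlations equal to a fixed $\rho_0\in(0,1/2]$. Let $\omega\in\mathrm{Col}(X)$ be a unit vector. An interval for $\theta_\omega/\sqrt n$ that is valid over $\mathcal P$ can have length $O_{\mathbb P}(n^{-1/2})$, uniformly over the white noise copies of this design, if and only if*
$$n\lesssim p^{a_X}q^{a_W}\qquad\text{and}\qquad p^{1-a_X}+q^{1-a_W}\lesssim\sqrt n.$$

With pervasive factors and $p=q$, the condition reads $\sqrt n\lesssim p$. This is the boundary of the sufficient condition in Bai and Ng (2006, 2010). With $p\asymp q\asymp n$, it reads $\min(a_X,a_W)\ge1/2$, the exponent that arises in Bai and Ng (2023). Those papers formulate weak dependence differently. Under Assumption 2, the two boundaries bind every procedure.

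Meza and Singh interpret weak alignment through the random matrix threshold for sample canonical correlations, which is of constant order when $p,q\asymp n$. In our class the threshold for consistency is $\delta$, which can be as small as $n^{-1/2}$.

## 6 Discussion

Under unknown dependence, measurement error acts on each factor moment condition like a violation of known order. The parallel sum converts these violations into the attainable error, and it also supplies the weights that attain it.

The results have limits. The constants depend on $\ell$ and are not computed, so the interval is optimal in order but is not calibrated for applied use. The weights require bounds on the noise. The lower bound uses dependence that is related to the signal, and restrictions such as stationarity may remove some terms. We do not treat factors below the noise level, and we cover non-Gaussian errors only through $D_X$ and $D_W$.

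## Appendix A: Proofs

### A.1 Notation and standard facts

The letter $N$ denotes a random variable, at least one, whose $r$th moment is bounded in terms of $r$ and $\ell$ for every $r$. It may change from line to line. Sums and products of such variables are again of this kind. We use three standard facts.

1. *Wedin (1972).* Let $\Pi,\Pi'$ project onto the leading $j$ left (or right) singular vectors of $A,A'$. Then $\|\Pi-\Pi'\|\le\|A-A'\|/\{\sigma_j(A)-\sigma_{j+1}(A')\}$ whenever the denominator is positive.
2. *Gaussian concentration.* Let $G$ be a centered Gaussian $n\times p$ matrix with covariance at most $I$. Then $\mathbb E\|G\|\le\sqrt n+\sqrt p$. If $f$ is 1-Lipschitz in Frobenius norm, then $\mathbb P\{f(G)>\mathbb Ef(G)+x\}\le e^{-x^2/2}$.
3. *Fano.* Among $M\ge16$ laws with pairwise Kullback–Leibler divergences at most $(\log M)/4$, every test has average error probability at least $1/2$.

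### A.2 Noise along estimated singular vectors

**Lemma A.1** (Reflection bound). *Let $S\in\mathbb R^{n\times p}$ have rank at most $\ell$. Let $H=G+D$, where $G$ is centered Gaussian with covariance at most $I$ and $\|D\|\le\eta$. Put $\nu=\sqrt n+\sqrt p+\eta$, and suppose that $\tau=\sigma_j(S)\ge100\nu$ and $\sigma_{j+1}(S)\le\tau/2$. Let $\Pi(H)$ project onto the leading $j$ right singular vectors of $S+H$. For any fixed projection $P$ of rank $r\ge1$, on the event $\|G\|\le2(\sqrt n+\sqrt p)$,*
$$\|PH\,\Pi(H)\|\le N\big(\sqrt r+p/\tau+\eta\big).$$

*Proof.*

1. **Reduction.** On $\mathcal K=\{\|H\|\le2\nu\}$, Wedin's bound shows that $\Pi$ is $(3/\tau)$-Lipschitz in operator norm. Let $V$ be an orthonormal basis for the range of $\Pi(0)$. The singular values of $\Pi(H)V$ are at least $1/2$, so it suffices to bound
$$\Phi(H)=PH\,\Pi(H)V.$$
This map is $2$-Lipschitz on $\mathcal K$, so removing $D$ costs at most $2\eta$. We now bound the even and odd parts of $\Phi(G)$.

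2. **Even part.** The reflection $J=2\,\mathrm{proj}_S-I$ satisfies $J(S-G)=S-JG$, and it does not change right singular vectors. Hence $\Pi(-G)=\Pi(-JG)$. Since $G+JG=2\,\mathrm{proj}_SG$,
$$\|\Phi(G)+\Phi(-G)\|=\|PG\{\Pi(G)-\Pi(-JG)\}V\|\le\frac{6\|PG\|\,\|\mathrm{proj}_SG\|}\tau\le N\frac{(\sqrt r+\sqrt p)\sqrt p}\tau.$$
This is at most $N(\sqrt r+p/\tau)$.

3. **Odd part.** For unit vectors $a,b$, the function $a^\top\{\Phi(G)-\Phi(-G)\}b$ is odd and $4$-Lipschitz on the symmetric set $\mathcal K$. Extend it to a $4$-Lipschitz function on all matrices, and take the odd part of the extension. The result agrees with the original function on $\mathcal K$ and has mean zero, so it is sub-Gaussian with a universal constant. A union bound over $1/4$-nets of the unit spheres of $\mathrm{Col}(P)$ and $\mathbb R^j$ involves at most $9^{r+j}$ pairs. It gives $\|\Phi(G)-\Phi(-G)\|\le N\sqrt r$. ∎

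### A.3 Upper bound

Let $E$ be the event that $\|G_X\|\le2(\sqrt n+\sqrt p)$ and $\|G_W\|\le2(\sqrt n+\sqrt q)$. Its probability is at least $1-2e^{-n/2}$, and we work on $E$ throughout this subsection. The estimated singular values are then within two percent of the true ones, so $\widehat\zeta\asymp\zeta$ and $\widehat d(\widehat t_j)\asymp d(t_j)$. Assumption 3 gives
$$B\sqrt n+\zeta\le\bar\sigma\sqrt n,\qquad d(t_j)\le\bar\sigma\sqrt n.$$
Also, $d(t)$ is decreasing and $t^2d(t)$ is increasing.

Let $P$ project onto $\mathcal A=\mathrm{Col}(X)+\mathrm{Col}(W)+\mathrm{span}(\varepsilon,\omega)$. Let $Q=\mathrm{proj}_W$, let $Q_j$ project onto $\mathrm{span}(u_1,\dots,u_j)$, and let $\widehat U_j=(\widehat u_1,\dots,\widehat u_j)$. Let $V$ and $\widehat V$ contain the $k$ right singular vectors of $X$ and $\widehat X$.

Define $\mathcal J=\{j\le\ell:t_{j+1}\le t_j/2\}$, which contains $\ell$. For each $i$, the first $j\in\mathcal J$ with $j\ge i$ satisfies $t_j\asymp t_i$. Finally, put $\phi_j=(1+q/t_j+\eta_W)/t_j$.

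Lemma A.1, applied with the projections $P$ and $I$, gives
$$B\|PH_X\widehat V\|\le N\zeta,\qquad B\|H_X\widehat V\|\le N(B\sqrt n+\zeta).\tag{2}$$
For $j\in\mathcal J$, write $Z_W\widehat V_j=\widehat U_jT$, where $T=\mathrm{diag}(\widehat t_1,\dots,\widehat t_j)$ and $\widehat V_j$ contains the corresponding right singular vectors. Then $(I-Q)\widehat U_j=(I-Q)H_W\widehat V_jT^{-1}$, so the lemma gives
$$\|(P-Q)\widehat U_j\|\le N\phi_j,\qquad\|(I-P)\widehat U_j\|\le N(\sqrt n/t_j+\phi_j).\tag{3}$$

For $i>j$, let $v_i$ be the $i$th right singular vector of $W$. The singular vector equations are
$$T\widehat U_j^\top u_i=t_i\widehat V_j^\top v_i+\widehat V_j^\top H_W^\top u_i,\qquad T\widehat V_j^\top v_i=t_i\widehat U_j^\top u_i+\widehat U_j^\top H_Wv_i.$$
Together they imply
$$(T^2-t_i^2I)\widehat U_j^\top u_i=t_i\widehat U_j^\top H_Wv_i+T\widehat V_j^\top H_W^\top u_i.$$
Lemma A.1 for $W^\top$ gives $\|\widehat U_j^\top H_Wv_i\|\le N(1+n/t_j+\eta_W)$, and for $W$ it gives $\|\widehat V_j^\top H_W^\top u_i\|\le Nt_j\phi_j$. Since $t_i\le t_j/2$ and $n\le t_it_j$, we obtain
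$$\|\widehat U_j^\top u_i\|\le N\{\phi_j+(t_i/t_j)^2\}.\tag{4}$$

**Lemma A.2** (Comparison of norms). *Write $\|x\|_\perp=\|(I-P)x\|/(B\sqrt n+\zeta)$. On $E$, the following hold simultaneously for all $x\in\mathbb R^n$ and $m\in\mathcal A$.*

*(a) $\|x\|_{\widehat K_W}\le N(\|Px\|_{K_W}+\|x\|_\perp)$ and $\|Px\|_{K_W}\le N(\|x\|_{\widehat K_W}+\|x\|_\perp)$.*

*(b) $\|Px\|_{K_X}+\|x\|_\perp\le N\|x\|_{\widehat K_X}$.*

*(c) There is a vector $m^\circ$ with $Pm^\circ=m$ and $\|m^\circ\|_{\widehat K_X}\le N\|m\|_{K_X}$.*

*Proof.* (a) By the properties of $d$ and $\mathcal J$,
$$\|x\|_{K_W}\asymp\frac{\|x\|}{\bar\sigma\sqrt n}+\max_{j\in\mathcal J}\frac{\|Q_jx\|}{d(t_j)},\qquad\|x\|_{\widehat K_W}\asymp\frac{\|x\|}{\bar\sigma\sqrt n}+\max_{j\in\mathcal J}\frac{\|\widehat U_j^\top x\|}{d(t_j)}.$$
Split $I-Q_j=(P-Q)+(I-P)+\sum_{i>j}u_iu_i^\top$. We have
$$\bar\sigma\sqrt n\,\phi_j\le d(t_j),\qquad(\sqrt n/t_j+\phi_j)(B\sqrt n+\zeta)\le2d(t_j),\qquad(t_i/t_j)^2d(t_i)\le d(t_j).$$
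So (3) and (4) give
$$\frac{\|\widehat U_j^\top x-\widehat U_j^\top Q_jx\|}{d(t_j)}\le N\Big\{\frac{\|x\|}{\bar\sigma\sqrt n}+\|x\|_\perp+\sum_{i>j}\frac{|u_i^\top x|}{d(t_i)}\Big\}.$$
By Wedin's bound, $\|\widehat U_j^\top Q_jx\|$ lies between $\|Q_jx\|/2$ and $\|Q_jx\|$. Also $\|x\|\le\|Px\|+\bar\sigma\sqrt n\|x\|_\perp$. The first inequality follows directly. The second follows by downward induction over $j\in\mathcal J$, starting from $j=\ell$, where the sum is empty.

(b) We use the identity
$$\|x\|_{K_X}^2=\min\{\|\gamma\|^2/B^2+\|z\|^2/\zeta^2:\ x=X\gamma+z\}$$
and its analogue for $\widehat K_X$. Take the optimal decomposition $x=\widehat X\gamma+z$. Then $\gamma\in\mathrm{Col}(\widehat V)$, so $x=X\gamma+H_X\gamma+z$. Apply $P$ and $I-P$, and use (2).

(c) Take the optimal decomposition $m=X\gamma+z$, and set $\gamma^\circ=\widehat V(V^\top\widehat V)^{-1}V^\top\gamma$. Then $X\gamma^\circ=X\gamma$ and $\|\gamma^\circ\|\le2\|\gamma\|$. By (2), the vector
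$$m^\circ=m+(I-P)H_X\gamma^\circ=\widehat X\gamma^\circ+z-PH_X\gamma^\circ$$
has the required properties. ∎

*Proof of Theorem 1.* If $x$ attains (1) for $\widehat R$, then parts (a) and (b) show that $Px/N$ is feasible for $R$. Since $\omega^\top Px=\omega^\top x$, we have $\widehat R\le NR$.

Conversely, the maximizer $m$ for $R$ lies in $\mathcal A$, because $\mathcal A$ contains $\omega$ and is invariant under $K_X$ and $K_W$. By parts (a)–(c), $m^\circ/N$ is feasible for $\widehat R$. Hence $R\le N\widehat R$.

Now apply part (c) to $m=X\beta$, for which $\|m\|_{K_X}\le1$. Then $\omega^\top m^\circ=\theta_\omega$ and $P(Y-m^\circ)=\varepsilon$. Moreover, $\|\varepsilon\|_{K_W}\le\sqrt2$ and $\|Y-m^\circ\|_\perp=\|m^\circ\|_\perp\le N$. Part (a) therefore gives $\|Y-m^\circ\|_{\widehat K_W}\le N$. By Definition 1,
$$\widehat m-m^\circ=(\widehat K_X^{-1}+\widehat K_W^{-1})^{-1}\big\{\widehat K_W^{-1}(Y-m^\circ)-\widehat K_X^{-1}m^\circ\big\}.$$
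The Cauchy–Schwarz inequality yields
$$|\widehat\theta_\omega-\theta_\omega|\le\widehat R(\omega)\big(\|Y-m^\circ\|_{\widehat K_W}^2+\|m^\circ\|_{\widehat K_X}^2\big)^{1/2}\le N\widehat R(\omega).$$
Markov's inequality for $N$ completes the proof. ∎

### A.4 Lower bound

In this subsection, $s_j,t_j,u_j,\zeta,d$ and $Q$ refer to the reference design. Let $F=U\Sigma$ and $\widetilde F=\widetilde U\widetilde\Sigma$ be the left singular vectors of $X_0$ and $W_0$, scaled by their singular values. Let $\rho_0=\sigma_k(\widetilde U^\top U)$ and $\mathcal A_0=\mathrm{Col}(F)+\mathrm{Col}(\widetilde F)+\mathrm{span}(\omega)$.

**Lemma A.3** (Two explanations of the same data). *There is a constant $c_0>0$ with the following property. Suppose $m=Fh+z$, where $z\in\mathcal A_0$ and*
$$\|h\|\le c_0B,\qquad\|z\|\le c_0\zeta,\qquad\|m\|\le c_0\bar\sigma\sqrt n,\qquad|u_j^\top m|\le c_0d(t_j)\ \text{ for all }j.\tag{5}$$
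*Then there are priors $\pi_0,\pi_1$ on $\mathcal P$ such that:*

*(i) the two induced laws of $(Y,Z_X,Z_W)$ are within $0.05$ in total variation;*

*(ii) $\theta_\omega$ is constant under each prior, and the two values differ by $\omega^\top m$;*

*(iii) $\pi_0$ is supported on white noise copies, and both priors satisfy the first two conditions defining $\mathcal N$;*

*(iv) under both priors, the smallest canonical correlation is at least $0.9\{\rho_0-C(\|z\|+\|Qm\|)/(Bs_k)\}$.*

*Proof.* We choose a small constant $c_1$, and then $c_0$ small relative to $c_1^2$.

1. **Common ingredients.** Fix a unit vector $w\perp\mathcal A_0$. Let $g$ be standard Gaussian on $(\mathcal A_0+\mathrm{span}(w))^\perp$, whose dimension is $n'\ge n/2$. Independently, draw loadings $L\in\mathbb R^{p\times k}$ and $\widetilde L\in\mathbb R^{q\times\ell}$ with independent $N(0,1/p)$ and $N(0,1/q)$ entries. For a large $C$, the event
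$$\mathcal G=\big\{\|L^\top L-I\|\le C/\sqrt p,\ \ \|\widetilde L^\top\widetilde L-I\|\le C/\sqrt q,\ \ |\|g\|^2-n'|\le C\sqrt n\big\}$$
has probability at least $0.99$. Both priors are obtained by conditioning on $\mathcal G$. With $e_k$ the last coordinate vector of $\mathbb R^k$, put
$$b=(B/4)e_k,\qquad Y=Fb+(\bar\sigma\sqrt n/4)\,w.$$

2. **The white noise model.** Set $X=FL^\top$, $W=\widetilde F\widetilde L^\top$ and $\beta=L(L^\top L)^{-1}b$, with independent $N(0,1/2)$ noise entries. On $\mathcal G$ this model lies in $\mathcal P$, and $K_X\asymp K_{X_0}$. On $\mathrm{Col}(W)$,
$$K_W\asymp\bar\sigma^2I+n(B\sqrt n+\zeta+\bar\sigma\eta_W)^2(WW^\top)^\dagger+\big\{\bar\sigma\sqrt n\,q\,(WW^\top)^\dagger\big\}^2.$$
We have $(WW^\top)^\dagger\asymp(W_0W_0^\top)^\dagger$. The matrix in braces differs from its reference value by at most $C\bar\sigma\sqrt{nq}/t_\ell^2\lesssim\bar\sigma$ in norm. Hence $K_W\asymp K_{W_0}$.

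3. **The alternative signal.** Let $b'=b+h$, so that $b'_k\in[B/5,B/3]$. Let $\lambda=c_1\max\{1,\zeta/(B\sqrt n)\}$. Define
$$F'=F+(z/b'_k+\lambda g)e_k^\top,\qquad\widetilde F'=\widetilde F+wa^\top+g\xi^\top,$$
for deterministic $a,\xi\in\mathbb R^\ell$ with $|a_j|\le c_1(q/t_j+\eta_W)$ and $|\xi_j|\le c_1$. Set $X'=F'L^\top$, $W'=\widetilde F'\widetilde L^\top$ and $\beta'=L(L^\top L)^{-1}b'$. The outcome is still $Y$ if
$$\varepsilon'=(\bar\sigma\sqrt n/4)\,w-m-\lambda b'_kg.$$
Since $g\perp\omega$, claim (ii) holds. On $\mathcal G$, the matrices $F'\Sigma^{-1}$ and $\widetilde F'\widetilde\Sigma^{-1}$ are within $Cc_1$ of $U$ and $\widetilde U$. This gives (iii) and Assumption 3. Also $\|\beta'\|\le B$ and $\|\varepsilon'\|\le\bar\sigma\sqrt n$.

4. **Validity of the alternative instruments.** By orthogonality,
$$(\widetilde\Sigma^{-1}\widetilde F'^\top\varepsilon')_j=-u_j^\top m+\frac{a_j\bar\sigma\sqrt n}{4t_j}-\frac{\xi_j\lambda b'_k\|g\|^2}{t_j}.\tag{6}$$
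First replace $\|g\|^2$ by $n'$. The last two terms can then sum to any value of magnitude at most $cc_1^2\{d(t_j)-\bar\sigma\}$. By (5), we may choose $a_j,\xi_j$ so that (6) is at most $c_0\bar\sigma$ in magnitude, with neither term exceeding $|u_j^\top m|$. On $\mathcal G$, restoring $\|g\|^2$ adds at most $Cc_1^2(B\sqrt n+\zeta)/t_j\le Cc_1^2\bar\sigma$. Therefore
$$\|\mathrm{proj}_{W'}\varepsilon'\|\le2\|\widetilde\Sigma^{-1}\widetilde F'^\top\varepsilon'\|\le\bar\sigma.$$
Claim (iv) follows from the same choice of $\xi$ and the identity
$$(\widetilde F'\widetilde\Sigma^{-1})^\top F'\Sigma^{-1}=\widetilde U^\top U+s_k^{-1}\big(\widetilde U^\top z/b'_k+\lambda\|g\|^2\widetilde\Sigma^{-1}\xi\big)e_k^\top.$$

5. **The alternative noise.** There are two cases.

   - If $\zeta\le B\sqrt n$, let $x=z/b'_k$ and $A_X=\lambda g(Le_k)^\top$.
   - Otherwise, let $x=z/b'_k+\lambda g$ and $A_X=0$.

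   In both cases let $A_W=g(\widetilde L\xi)^\top$. To define the construction off $\mathcal G$, replace $g$ by zero inside $x$ when $\|g\|>2\sqrt n$. Likewise, replace $L$ or $\widetilde L$ by zero inside $(A_X,A_W)$ when its norm exceeds $2$.

   Now $\|x\|\lesssim c_1(p/s_k+\eta_X+1)$. Split $x=x_1+x_2+x_3$ in proportion to these three terms. Split $a=a'+a''$ with $|a'_j|\le c_1q/t_j$ and $|a''_j|\le c_1\eta_W$. Set
$$D_X=-x_2(Le_k)^\top,\quad D_W=-w(\widetilde La'')^\top,\quad F_1=F+x_1e_k^\top,\quad\widetilde F_1=\widetilde F+wa'^\top.$$
On $\mathcal G$, $\|D_X\|\le\eta_X$ and $\|D_W\|\le\eta_W$. Moreover,
$$\|FF^\top-F_1F_1^\top\|\le2s_k\|x_1\|+\|x_1\|^2\le p/8,\qquad\|\widetilde F\widetilde F^\top-\widetilde F_1\widetilde F_1^\top\|\le2\|\widetilde\Sigma a'\|+\|a'\|^2\le q/8.$$

   Let $\Psi_1$ be the covariance of two independent matrices whose columns are independent, with respective covariances
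$$\tfrac12I+(FF^\top-F_1F_1^\top)/p,\qquad\tfrac12I+(\widetilde F\widetilde F^\top-\widetilde F_1\widetilde F_1^\top)/q.$$
Let $\Psi_2$ be the covariance of $(A_X,A_W)$ given $(L,\widetilde L)$, which satisfies $\Psi_2\preceq I/8$. Given $(L,\widetilde L,g)$, draw $(G_X,G_W)$ centered Gaussian with covariance $\Psi=\Psi_1-\Psi_2$. Then $I/4\preceq\Psi\preceq I$, so Assumption 2 holds.

6. **The law of the data.** On $\mathcal G$, the alternative gives
$$Z_X=F_1L^\top+A_X+G_X+x_3(Le_k)^\top,\qquad Z_W=\widetilde F_1\widetilde L^\top+A_W+G_W.$$
Deleting the term in $x_3$ shifts the mean of a Gaussian vector with covariance at least $I/4$ by at most $Cc_1$. This costs at most $0.01$ in total variation. Removing the conditioning on $\mathcal G$ costs at most $0.01$ for each prior. We claim that the two laws are then equal.

   In the first case, $\Psi_1$ is deterministic. Given the loadings, $(A_X+G_X,A_W+G_W)$ is $N(0,\Psi_1)$, so it is independent of them. Hence all columns of $Z_X$ and $Z_W$ are independent and centered Gaussian, with covariances $I/2+FF^\top/p$ and $I/2+\widetilde F\widetilde F^\top/q$. This is their law in step 2.

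   In the second case, the same calculation gives the law of $Z_W$. Given $(g,\widetilde L,G_W)$, the columns of $F_1L^\top+G_X$ are independent $N(0,I/2+FF^\top/p)$. So $Z_X$ has the required law and is independent of $Z_W$. This proves (i). ∎

*Proof of Theorem 2.* Let $m$ be $c_0$ times the maximizer in (1) for the reference design. It lies in $\mathcal A_0$, satisfies (5), and has $\omega^\top m=c_0R_0(\omega)$. Apply Lemma A.3.

(a) Under the $\pi_0$ mixture, the interval contains both values of $\theta_\omega$ with probability at least $1-0.1-0.1-0.05=3/4$. The same then holds at some model in the support of $\pi_0$.

(b) Apply Theorem 1 with $\alpha=0.01$. Under the $\pi_0$ mixture, $\widehat R\lesssim R_0$ with probability at least $0.98$. Under the $\pi_1$ mixture, this event therefore has probability at least $0.93$, while $R\lesssim\widehat R$ has probability at least $0.98$. Thus $\pi_1(\mathcal N)\ge0.91$. After conditioning $\pi_1$ on $\mathcal N$, the mixtures are within $0.14$ in total variation. Under one of them, any estimator errs by at least $c_0R_0(\omega)/2$ with probability at least $0.43$. ∎

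### A.5 Minimax rate

*Proof of Theorem 3.* Write $\mathcal R$ for the minimax error.

1. **Upper bound for the first estimator.** We use the notation of Section A.3, with $\widehat U=\widehat U_\ell$. On $E$, (2) and (3) give
$$\|(P-Q)\widehat U\|\le N\delta,\qquad\|\widehat U^\top H_X\widehat V\|\le Ns\delta,\qquad\|\widehat U^\top\varepsilon\|\le NBs\delta.$$
If $N\delta>c\rho$, the trivial error bound $2B$ is already of the form $NB\delta/\rho$. So suppose $N\delta\le c\rho$. For every $\gamma$,
$$\|\widehat U^\top X\gamma\|\ge\|QX\gamma\|/2-N\delta\|X\gamma\|\gtrsim\rho\|X\gamma\|.$$
Hence $\sigma_k(\widehat U^\top X)\gtrsim\rho s$ and $\sigma_k(\widehat U^\top Z_X\widehat V)\gtrsim\rho s$.

   Let $\beta^\circ=\widehat V(V^\top\widehat V)^{-1}V^\top\beta$. Then $VV^\top\beta^\circ=\beta$, $\|\beta^\circ\|\le2B$ and $Y-\widehat X\beta^\circ=\varepsilon-H_X\beta^\circ$. It follows that
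$$\|\widehat\beta-\beta^\circ\|\le NB\delta/\rho.$$
Lemma A.1 for $X^\top$, used as in (3), gives $\|(I-VV^\top)\widehat V\|\le N(\sqrt p+n/s+\eta_X)/s$. Therefore
$$\|\widehat\beta-\beta\|\le NB\big(\delta/\rho+\sqrt p/s+n/s^2\big).$$

2. **Upper bound for the second estimator.** Let $\check\Pi$ be the projection that defines it. By (3),
$$\|\widehat U^\top H_X\|\le\|PH_X\|+2\nu_X\|(I-P)\widehat U\|\le N(\sqrt p+s\delta).$$
Wedin's bound gives $\|\check\Pi-VV^\top\|\le N(\sqrt p+s\delta)/(\rho s)$. Hence
$$\|\check\Pi\widehat\beta-\beta\|\le\|\widehat\beta-\beta^\circ\|+\|(\check\Pi-VV^\top)\beta^\circ\|\le NB\{\delta/\rho+\sqrt p/(\rho s)\}.$$
For either estimator, the complement of $E$ adds at most $8B^2e^{-n/2}\lesssim B^2\delta^2$ to the mean square error. This proves the upper bound.

3. **Lower bound from the loadings.** Take a reference design with all $s_j=2s$ and all $t_j=2t$. Let the $j$th column of $U$ be $2\rho u_j+(1-4\rho^2)^{1/2}w_j$, where the $w_j$ are orthonormal and orthogonal to $\mathrm{Col}(W_0)$. Let $v_0$ be the last right singular vector of $X_0$.

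   Consider the vectors $v=(1-\varphi^2)^{1/2}v_0+\varphi y$, where $y$ ranges over a $1/2$-separated set of at least $e^{cp}$ unit vectors orthogonal to $\mathrm{Row}(X_0)$. Replace $v_0$ by $v$, and put $\beta=Bv/4$, $\varepsilon=0$ and $H_W=0$. Then $(Y,Z_W)$ does not depend on $v$.

   With standard white noise in $Z_X$, the divergences are $O(s^2\varphi^2)$. Fano's inequality with $\varphi=c\sqrt p/s$ gives $\mathcal R\gtrsim B\sqrt p/s$. With $\varphi=c\eta_X/s$, the matrix $D_X$ can cancel the change in $X$ exactly. Hence also $\mathcal R\gtrsim B\eta_X/s$.

4. **Lower bound from correlation across series.** In step 3, replace the last column of $F$ by
$$4s\rho\,u_k+2sg/\sqrt{n'}.$$
Here $g$ is standard Gaussian on $\mathcal B=\{\mathrm{Col}(X_0)+\mathrm{Col}(W_0)\}^\perp$, and $n'=\dim\mathcal B$. Keep $\beta=Bv/4$, and take $\varepsilon=-Bsg/(2\sqrt{n'})$, so that $Y=Bs\rho\,u_k$. Since $\kappa\ge1$, the signal meets the conditions of $\mathcal P(s,t,\rho)$ whenever $\|g\|^2/n'\in[0.9,1.1]$. This event has probability at least $0.99$.

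   In an orthonormal basis of $\mathbb R^n$ adapted to $\mathcal B$, let the rows of $G_X$ be independent. Give them covariance $I/2$ off $\mathcal B$, and covariance
$$I/2+(4s^2/n')(v_0v_0^\top-vv^\top)$$
on $\mathcal B$. This is admissible when $\varphi\le cn/s^2$. After integrating over $g$, the rows of $Z_X$ in $\mathcal B$ have a law that does not depend on $v$. The remaining rows contribute divergences of order $s^2\rho^2\varphi^2$. Fano's inequality gives
$$\mathcal R\gtrsim B\min\{n/s^2,\ \sqrt p/(\rho s)\}.$$

5. **Lower bound from the moment conditions.** Return to the reference design of step 3, for which $\zeta+d(2t)\asymp Bs\delta$. Put $r=c\min(1,\delta/\rho)$, $h=rBe_k$ and $\omega=Ue_k$. Then $\|QFh\|=4r\rho Bs$. Choose $z=-QFh$ if $\zeta\ge d(2t)$, and $z=0$ otherwise. For small $c$, condition (5) holds and $\omega^\top m\ge rBs$.

   By Lemma A.3(iii) and (iv), both priors are supported on $\mathcal P(s,t,\rho)$. Given any $\widetilde\beta$, estimate $\theta_\omega$ by $\omega^\top Z_X\widetilde\beta$. At some model in the two supports, its error is at least $rBs/2$ with probability at least $0.47$. At the same model, with probability at least $0.98$,
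$$|\omega^\top Z_X\widetilde\beta-\theta_\omega|\le\|Z_X\|\,\|\widetilde\beta-\beta\|+|\omega^\top H_X\beta|\le5s\|\widetilde\beta-\beta\|+B(3+\eta_X).$$
Thus $rB\lesssim\mathcal R+B(1+\eta_X)/s\lesssim\mathcal R$, where the last inequality uses step 3. Steps 3–5 together give the lower bound. ∎

*Proof of Corollary 1.* Part (a) follows from Theorem 3, because $\sqrt p/s\le\sqrt\delta$ and $n/s^2\to0$.

For part (b), any feasible $m=X\gamma+z$ in (1) satisfies $\rho_0\|X\gamma\|\le d(2t)+\zeta$ and $\|m\|\le\sqrt n$. Hence $R(\omega)\lesssim\sqrt n\min(1,\delta/\rho_0)$. The vector $m$ constructed in step 5 gives the reverse inequality. Theorems 1 and 2(a) then show that length $O_{\mathbb P}(n^{-1/2})$ is attainable exactly when $\delta=O(n^{-1/2})$. ∎
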